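# The Price of Data Partition in Clean Sample Selection with Label Knockoffs

Claude

*Autonomous unpublished manuscript*

## Abstract

Knockoffs-SPR selects clean samples by comparing each label with a permuted copy, using scores learned on another part of the data. Its analysis pays a factor of two for using two parts, while its scalable version uses more than a hundred. We determine how much a partition into $K$ parts can inflate the False-Selection-Rate (FSR). When each part has its own threshold, the worst inflation is exactly $m+K2^{-m}$, where $m=\lfloor\log_2K\rfloor$. So the factor two is unavoidable, but further parts cost only a logarithm. When the parts share one threshold, the worst inflation is $K+\frac12\log_2(K/\log_2K)+O(1)$, and it exceeds $K$ for every $K\ge2$. Least squares with one feature already suffers an inflation of order $K$. Enlarging the offset of the filter from $1$ to $a$ leaves an inflation of $1+\Theta(K/a)$, and restricting to monotone learners leaves $\ln K+O(1)$. The upper bounds hold in finite samples, and the lower bounds come from hat-guessing strategies.

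## 1 Introduction

A model trained on noisy labels should not judge those same labels. A common remedy is to partition the data into folds and score each fold with a model trained elsewhere. Every fold is then tested honestly. The tests depend on one another, however, because the labels tested in one fold are training data for the others.

Knockoffs-SPR, due to Wang, Fu and Sun [1], is built this way. It runs a knockoff filter [2] on each of two halves, and its theory halves the target level to cover their union. Its splitting algorithm repeats this on many small pieces. Pieces of 750 images give about 134 halves on CIFAR-10, where the same argument would divide the level by 134. We therefore ask: *what does the data partition really cost?*

**Preliminary.** The FSR is the expected fraction of noisy samples among those selected. The *price* of a design is the supremum of $\mathrm{FSR}/q$ when its filters run at level $q$. One filter on a held-out fold has price one.

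**Separate thresholds.** In [1], each fold chooses its own threshold and the selections are concatenated. We find the exact price for every $K$. It is $2$ for two folds, $4.25$ for ten and about $8.05$ for 134.

**Shared threshold.** One may instead merge all held-out scores and choose one threshold, as is done with target–decoy competition in proteomics [3]. This looks safer, since only one filter is run. Its price turns out to be exponentially larger.

**Contributions.**

- **For separate thresholds**, we prove an exact formula for the price.
- **For a shared threshold**, we determine the price up to an additive constant, and show that least squares attains its order.
- **For practice**, we bound the cost of balanced selections independently of $K$. We also give matching bounds for larger offsets and for monotone learners.

**Logistics.** Section 2 sets up the problem. Sections 3 and 4 treat the two designs, and Section 5 treats ways to lower the price. Section 6 discusses earlier work and Section 7 concludes. Proofs are in the appendix.

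## 2 Cross-Fitted Clean Sample Selection

### 2.1 Problem Setup

There are $n$ samples with fixed features and true labels $y_j^*\in\{1,\dots,c\}$. The observed labels $y_j$ are independent. Each wrong label has probability $\rho_j/(c-1)$, where $0\le\rho_j\le1-1/c$. The knockoff label $\tilde y_j$ is drawn uniformly from the labels other than $y_j$.

The samples are partitioned in advance into folds $\mathcal D_1,\dots,\mathcal D_K$. For $j\in\mathcal D_k$, a *learner* produces distinct positive scores $z_j(1),\dots,z_j(c)$, with small scores marking credible labels. It may use all features and all pairs $(y_i,\tilde y_i)$ outside $\mathcal D_k$. In [1], the score is the selection time of a mean-shift parameter, which equals the norm of a held-out regression residual.

With $Z_j=z_j(y_j)$ and $\tilde Z_j=z_j(\tilde y_j)$, put
$$W_j=(Z_j\wedge\tilde Z_j)\,\mathrm{sign}(Z_j-\tilde Z_j).\tag{1}$$
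Sample $j$ is a *hit* if $W_j<0$ and a *miss* otherwise. Its *magnitude* is $|W_j|$. On a given set of samples, the filter at level $q\in(0,1)$ finds the largest magnitude $T$ such that
$$\frac{1+\#\{j:0<W_j\le T\}}{\#\{j:-T\le W_j<0\}\vee1}\le q.\tag{2}$$
It selects the hits of magnitude at most $T$. If no magnitude satisfies (2), then $T=0$.

**Notation.** FSP is the noisy fraction of the selected set, taken as zero for the empty set, so $\mathrm{FSR}=\mathbb E[\mathrm{FSP}]$. The price $\pi_{\rm sep}(K)$ refers to running (2) on each fold and taking the union. The price $\pi_{\rm sh}(K)$ refers to running (2) once on all samples. Both suprema range over $q$, $n$, $c$, the data distribution, the partition and the learners.

### 2.2 Validity within One Fold

**Lemma 1 (Coin condition).** *For each $k$ there is a σ-field $\mathcal G_k$ that determines the magnitudes in $\mathcal D_k$ and a set $\mathcal N_k\subseteq\mathcal D_k$ containing all its noisy hits. Given $\mathcal G_k$, the signs in $\mathcal D_k$ are independent, and each sample of $\mathcal N_k$ is a hit with probability at most $1/2$.*

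*The same holds for the most-confident permutation $\tilde y_j=\arg\min_{l\ne y_j}z_j(l)$, under any independent label noise for which the true label is a most probable one.*

The upper bounds in Theorems 1–3 use only this condition.

*Remark.* Statistic (1) agrees with that of [1] on hits. On misses, [1] uses the magnitude $Z_j$, and this can fail for arbitrary scores even with one fold. Let every true label be $c$, let $\rho_j=\rho>0$, and let $z_j(l)=l$. Every clean sample is then a miss. Samples labeled $1$ are hits of magnitude $Z_j=1$, and no miss has $Z_j=1$. Hence the FSR tends to one as $n\to\infty$. We use (1) so that any inflation is due to the partition alone.

## 3 Selection with Separate Thresholds

### 3.1 Statistical Analysis

The FSP of the union is a weighted average of the FSPs of the folds. One might expect the FSR to stay below $q$. But the weights are random, and they can favor a fold whose noisy samples happen to be hits.

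**Hat guessing.** A learner guesses the labels in its own fold after seeing the others. In a classical puzzle, two players each see only the other's hat. One guesses that the colors agree and the other guesses that they differ. Each is right half the time, yet exactly one is always right. Folds can use this strategy so that exactly one starts with a run of noisy hits, and only that fold selects anything.

**The limit to luck.** We show that the FSP of one fold, divided by $q$, is dominated in increasing convex order by the number of heads before the first tail of a fair coin. This bounds the contribution of the luckiest fold under any dependence between folds.

### 3.2 The Exact Price

For $x\ge1$ define
$$C(x)=m+x2^{-m},\qquad m=\lfloor\log_2x\rfloor.$$
Then $C(x)\le1+\log_2x$, with equality at powers of two.

**Theorem 1 (Separate thresholds).** *For every $K\ge1$, $\pi_{\rm sep}(K)=C(K)$.*

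Running each filter at level $q/C(K)$ therefore controls the FSR at $q$, and no smaller divisor works in general. In particular, the factor $1/2$ in [1] cannot be improved by any argument that allows arbitrary learners. The union bound $K$ is tight only for $K\le2$.

## 4 Selection with a Shared Threshold

### 4.1 Statistical Analysis

A fold's magnitudes cannot depend on its own labels. Their position relative to the other folds can. Let $n_k$ be any function of the data in $\mathcal D_k$, and give the $i$-th sample of that fold the magnitude
$$1+i+\sum_{l\ne k}n_l=(i-n_k)+\Big(1+\sum_ln_l\Big).\tag{3}$$
The left side uses only other folds. The right side shows that one common threshold cuts every fold $k$ after exactly $n_k$ samples. In effect, each fold chooses where to stop after seeing its own labels. In particular, all folds can stop just before their first miss.

### 4.2 The Price up to a Constant

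**Theorem 2 (Shared threshold).** *For every $K\ge2$,*
$$K<\pi_{\rm sh}(K)\le K+\tfrac12\log_2K+6.$$
*As $K\to\infty$,*
$$\pi_{\rm sh}(K)=K+\tfrac12\log_2\frac{K}{\log_2K}+O(1),$$
*and for every fixed $q$ the worst-case FSR tends to one.*

Thus even level $q/K$ is insufficient. The extremal learners in Theorems 1 and 2 are built for the purpose and use many classes. The linear growth needs neither.

**Proposition 1 (Least squares).** *Let $K\ge2$ and $b\ge15$ be integers, and let $q=1/(Kb)$. There is a problem with two classes and one feature for which held-out least-squares residuals, used with a shared threshold, give*
$$\mathrm{FSR}\ge\frac{b}{b+1}\cdot\frac K2\,q.$$

## 5 Data Partition in Practice

### 5.1 Balanced Selections

The extremal case of Theorem 1 has one fold supplying the whole selection. Ruling this out removes the dependence on $K$.

**Corollary 1.** *Run separate filters at level $q$, and let $R_k$ be the number selected in $\mathcal D_k$.*

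1. *If the folds have equal sizes, then for every $\phi\in(0,1]$,*
$$\mathbb E\Big[\mathrm{FSP}\cdot\mathbf 1\Big\{\sum_kR_k\ge\phi n\Big\}\Big]\le C(1/\phi)\,q.$$
2. *If each fold keeps only $\min_kR_k$ of its selected samples, chosen uniformly at random, then $\mathrm{FSR}\le q$.*

For example, suppose the union is used only when it contains at least half the data. The factor two then suffices for any number of equal folds.

### 5.2 Larger Offsets

Replace the $1$ in the numerator of (2) by an integer *offset* $a\ge1$. Write $\pi_{\rm sh}(K,a)$ for the resulting price of a shared threshold.

**Theorem 3 (Offsets).** *There is an absolute constant $c_0>0$ such that, for all $K\ge2$ and $a\ge1$,*
$$1+c_0\frac Ka\le\pi_{\rm sh}(K,a)\le1+\frac{4K}a.$$

No offset restores exact control by itself. Offset $a$ together with level $q/(1+4K/a)$ does.

### 5.3 Monotone Learners

Consider two classes $\pm1$, and suppose we select among the samples labeled $+1$. Take $z_j(+1)=\tau_j<z_j(-1)$, so that $W_j=-y_j\tau_j$. Call the learner *monotone* if changing a training label from $-1$ to $+1$ never increases any $\tau_j$. An example is $\tau_j=2-\hat f_j$, where $\hat f_j$ is a nearest-neighbor or nonnegative-kernel average of the labels outside the fold.

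**Theorem 4 (Monotone learners).** *For $K\ge2$, the price of a shared threshold over monotone learners lies between $\ln K$ and $\ln K+6$.*

This includes leave-one-out scoring, where $K=n$.

## 6 Related Work

### 6.1 Knockoffs

The filter and the exchangeability behind its validity are due to Barber and Candès [2]. Our reduction to fair coins follows [4], and the label-flipping step in Theorem 4 adapts the leave-one-out argument of [5].

The closest tool to our upper bounds is the exponential bound of Katsevich and Ramdas [6]. Combined with a union bound, it implies $\pi_{\rm sep}(K)\le\log_2K+O(1)$. Theorem 1 identifies the exact value and shows that cross-fitting attains it. We also use their exponential supermartingale method for the shared threshold. The truncation inequality for a maximum of dependent variables is that of Lai and Robbins [7]. The e-values of Ren and Barber [8] give a different valid way to combine folds, by changing the selection rule.

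### 6.2 Cross-Fitting

Cross-fitted weights can be used with the Benjamini–Hochberg procedure without lowering the level, under the conditions of [9]. Pournaderi [10] halves the level for a two-fold procedure and observes that the error proportion of the union is a weighted average. Failures of cross-validated target–decoy competition have been reported empirically [11]. Knockoff thresholds with dependent signs are studied in [12] and, asymptotically, in [13]. We know of no earlier sharp bounds in terms of the number of folds.

### 6.3 Hat Guessing

The parity strategies we use are classical; see [14]. Parity learners also appear in worst-case bounds for the standard error of cross-validation [15]. Identity (3) extends the known anticorrelation between a leave-one-out mean and the omitted label [16].

## 7 Conclusion

Partitioning into $K$ folds costs a factor of about $\log_2K$ with separate thresholds and about $K$ with a shared one. This supports the choice of separate thresholds in Knockoffs-SPR and gives the exact correction they need. Our guarantees concern one round of selection, with the features, partition and level fixed independently of the labels. They do not cover features trained on the labels being tested.

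## Appendix A: Upper Bounds

### A.1 Proof of Lemma 1

Let $\mathcal G_k$ be generated by the data outside $\mathcal D_k$ and the unordered pairs $\{y_j,\tilde y_j\}$ inside it. Let $\hat y_j$ be the member of the pair with the smaller score. Both $\hat y_j$ and $|W_j|=z_j(\hat y_j)$ are $\mathcal G_k$-measurable, and $j$ is a hit exactly when $y_j=\hat y_j$. Put $\mathcal N_k=\{j\in\mathcal D_k:\hat y_j\ne y_j^*\}$.

Given $\mathcal G_k$, the labels in the fold are independent. Each takes the two values in its pair with odds equal to their original odds. A wrong label is no more probable than any other label, so the hit probability on $\mathcal N_k$ is at most $1/2$.

For the most-confident permutation, omit the pairs from $\mathcal G_k$ and take $\hat y_j=\arg\min_lz_j(l)$. Again $|W_j|=z_j(\hat y_j)$, and a hit means $y_j=\hat y_j$. A wrong label is no more probable than the true one, so its probability is at most $1/2$. ∎

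### A.2 Reduction to Fair Coins

Let $j\in\mathcal N_k$ have conditional hit probability $\theta_j$. Declare $j$ *fair* if it is a hit. If it is a miss, declare it fair with probability $\theta_j/(1-\theta_j)$, independently of everything else. A fair hit and a fair miss then both have probability $\theta_j$.

Condition on $\mathcal G_k$, on which samples of $\mathcal D_k$ are fair, and on the remaining signs in $\mathcal D_k$. The fair signs are then independent and uniform. List them by increasing magnitude, breaking ties by index, and extend the list by independent fair coins.

Each fold now has an infinite sequence of independent fair coins. Nothing is assumed about the dependence between folds. Let $G_{k,i}$ be the number of hits between the $(i-1)$-st and $i$-th misses in fold $k$. For fixed $k$ these are independent, with $\mathbb P(G_{k,i}\ge u)=2^{-u}$ for integers $u\ge0$, and have mean one.

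Suppose a filter's threshold covers $V$ fair hits and $D$ fair misses. Every noisy hit is fair, so (2) with offset $a$ gives
$$\mathrm{FSP}\le q\,\frac V{a+D}.\tag{4}$$

**Lemma 2.** *Let $V_k,D_k$ be these counts for the filter run on $\mathcal D_k$ alone, and let $M_k=V_k/(1+D_k)$. For every integer $m\ge0$,*
$$\mathbb E(M_k-m)_+\le2^{-m}.$$

*Proof.* Condition as above. Permuting the first $V_k+D_k$ fair signs leaves both counts in (2) unchanged at every threshold $t\ge T$. It therefore leaves $T$ unchanged. So, given $(V_k,D_k)$, these signs are in uniformly random order.

The $D_k$ misses divide the $V_k$ hits into $D_k+1$ runs with exchangeable lengths. The first run has conditional mean $M_k$, and its length is at most $G_{k,1}$. Jensen's inequality gives
$$\mathbb E(M_k-m)_+\le\mathbb E(G_{k,1}-m)_+=2^{-m}.\qquad∎$$

For the shared threshold, define
$$A=\sum_kG_{k,1},\qquad \Xi(x)=\sum_k\sup_{d\ge0}\big(G_{k,2}+\dots+G_{k,d+1}-xd\big).$$
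The function $\Xi$ is nonnegative and nonincreasing. A prefix of sequence $k$ with $d$ misses has at most $G_{k,1}+\dots+G_{k,d+1}$ hits. Summing over folds gives
$$V\le A+\Xi(x)+xD\qquad\text{for all }x\ge0.\tag{5}$$

**Lemma 3.** *For every integer $x\ge2$, $\mathbb E\,\Xi(x)\le5K2^{-x}$.*

*Proof.* After the first miss of sequence $k$, start a walk at zero that moves by $+1$ at a hit and by $-x$ at a miss. Let $\zeta$ be its maximum. The $k$-th term of $\Xi(x)$ equals $(\zeta-x)_+$.

Put $r=\frac12(1+\frac1{x+1})\le\frac23$. Then $r^{x+1}\le e2^{-x-1}$. This gives $r^{x+1}\le1/(x+1)$ for $x\ge3$, and the same inequality holds directly for $x=2$. Hence $\frac12(r^{-1}+r^x)\le1$, so $r$ raised to minus the walk is a nonnegative supermartingale. Ville's inequality yields $\mathbb P(\zeta\ge i)\le r^i$, and
$$\mathbb E(\zeta-x)_+\le\frac{r^{x+1}}{1-r}\le3e\,2^{-x-1}<5\cdot2^{-x}.\qquad∎$$

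### A.3 Theorem 1 and Corollary 1

Let $\kappa\ge1$. Let $w_k$ be any random weights with $0\le w_k\le\kappa/K$ and $\sum_kw_k\le1$. For $m=\lfloor\log_2\kappa\rfloor$,
$$\sum_kw_kM_k\le m+\frac\kappa K\sum_k(M_k-m)_+.$$
By Lemma 2, the expectation is at most $C(\kappa)$.

Write $R=\sum_kR_k$. By (4), the union has $\mathrm{FSP}\le q\sum_kw_kM_k$ with $w_k=R_k/(R\vee1)$. Taking $\kappa=K$ proves the upper bound of Theorem 1.

For Corollary 1(1), multiply these weights by $\mathbf 1\{R\ge\phi n\}$. Since $R_k\le n/K$, we may take $\kappa=1/\phi$. For part (2), averaging over the subsampling gives an FSP of at most $q\sum_kM_k/K$, so $\kappa=1$ applies. ∎

### A.4 Theorem 2

Let $M=V/(1+D)$. By (4), it suffices to bound $\mathbb EM$. By (5),
$$M\le\max\{x,A+\Xi(x)\}\le\max\{x,A\}+\Xi(x).$$
Take $x=\max\{2,\lceil\log_2K\rceil\}\le K$. Convexity gives
$$\mathbb E\max\{x,A\}\le\frac1K\sum_k\mathbb E\max\{x,KG_{k,1}\}=K+\frac x2.$$
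With Lemma 3, this proves $\mathbb EM\le K+\frac12\log_2K+6$.

For the finer bound, let $K$ be large and $y\ge0$. Applying (5) with $x=A+y$ shows that
$$M>A+y\quad\Longrightarrow\quad\Xi(A+y)>y.\tag{6}$$
For integers $y\ge2$, monotonicity of $\Xi$ and Markov's inequality then give
$$\mathbb P(M>A+y)\le5K2^{-y}/y.$$

Next put $x_1=\lceil2\log_2K\rceil$. If $A<x_1$, more than $K-x_1$ folds have $G_{k,1}=0$. The expected number of such folds is $K/2$. By (6) with $y=0$,
$$\mathbb P(M>A)\le\mathbb P(A<x_1)+\mathbb P(\Xi(x_1)\ge1)\le\frac K{2(K-x_1)}+\frac5K.$$
Finally, let $h=\lfloor\log_2(K/\log_2K)\rfloor$. Then
$$\mathbb E(M-A)_+\le h\,\mathbb P(M>A)+\sum_{y\ge h}\frac{5K2^{-y}}y\le\frac h2+O(1).$$
Since $\mathbb EA=K$, the bound follows. ∎

### A.5 Theorem 3

Fix a real $x>1$. Let $\zeta_k$ be the maximum of the walk with steps $+1$ and $-x$, now run from the start of sequence $k$. Put $\lambda=\ln\frac{2x}{1+x}\ge\frac{x-1}{2x}$.

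Nonnegativity of relative entropy gives $x\ln\frac{2x}{1+x}+\ln\frac2{1+x}\ge0$. Thus $e^{-\lambda x}\le\frac2{1+x}$ and $\frac12(e^\lambda+e^{-\lambda x})\le1$. By Ville's inequality, $\mathbb P(\lambda\zeta_k\ge u)\le e^{-u}$.

Let $S=K^{-1}\sum_k\lambda\zeta_k$. For $u\ge1$, convexity gives
$$\mathbb P(S>u)\le\mathbb E(S-u+1)_+\le e^{1-u}.$$
If $V/(a+D)>x$, then $\sum_k\zeta_k>ax$, and so $S>a(x-1)/(2K)$. Therefore
$$\mathbb E\frac V{a+D}\le1+\int_1^\infty\min\big\{1,e^{1-a(x-1)/(2K)}\big\}\,dx=1+\frac{4K}a.$$
Now apply (4). ∎

### A.6 Theorem 4

Let $\mathcal N=\{j:y_j^*=-1\}$. Let $D'\ge D$ count all misses of $\mathcal N$ covered by the threshold. Then $\mathrm{FSP}\le qV/(1+D')$.

On $\{D'\ge K\}$, inequality (5) bounds $V/(1+D')$ by $2+(A+\Xi(2))/K$. This has mean at most $17/4$.

For the other case, put $g(d)=\mathbf 1\{d<K\}/(1+d)$ and
$$N_j=\#\{i\in\mathcal N\setminus\{j\}:y_i=-1,\ \tau_i\le\tau_j\}.$$
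A selected $j$ has $N_j\le D'$, and $g$ is nonincreasing. Hence
$$Vg(D')\le\sum_{j\in\mathcal N}\mathbf 1\{y_j=+1\}\,g(N_j).$$
Changing $y_j$ from $+1$ to $-1$ leaves $\tau_j$ fixed and does not decrease any other magnitude. It therefore does not decrease $g(N_j)$. The labels are independent and $\mathbb P(y_j=+1)\le\mathbb P(y_j=-1)$, so
$$\mathbb E[Vg(D')]\le\mathbb E\sum_{j\in\mathcal N}\mathbf 1\{y_j=-1\}\,g(N_j)\le\sum_{i=1}^K\frac1i.$$
The last step holds because the miss of $\mathcal N$ with the $i$-th smallest magnitude has $N_j\ge i-1$. The two cases add up to less than $\ln K+6$. ∎

## Appendix B: Lower Bounds

### B.1 Building Blocks

For Theorems 1–3, give every sample the true label $1$ and define its bit $\omega_j=\mathbf 1\{y_j<\tilde y_j\}$. We use two kinds of samples.

- An *anchor* has $\rho_j=0$. It is clean and its bit is $1$.
- A *coin* has $\rho_j=1-1/c$. Its bit is uniform.

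Using the bits outside its fold, a learner assigns each sample a positive integer *time* $\tau$ and a guess for its bit. It implements the guess $1$ by $z(l)=\tau+l/(2c)$, and the guess $0$ by $z(l)=\tau+(c+1-l)/(2c)$. The sample is a hit exactly when the guess is right, and its magnitude lies in $(\tau,\tau+\frac12]$. In particular, an anchor can be made a hit or a miss at will.

Our bounds depend only on the bits, and not on the order among equal times. With the number of coins fixed, all coins are noisy with probability tending to one as $c\to\infty$. We take this limit first, and so count every selected coin as a false selection.

**Lemma 4.** *Suppose the coins have times at least $2$. Suppose those up to some data-dependent time comprise $V$ hits and $D$ misses, where $D$ is a function of the bits outside one fixed fold. Then*
$$\pi_{\rm sh}(K,a)\ge\mathbb E\frac V{a+D}.$$

*Proof.* Let $q=1/s$ for an integer $s$, and add enough anchors to that fold. Make $(a+D)s$ of them hits at time $1$. Make the rest misses, later than all coins. The threshold covering the stated coins is feasible. If there are $N$ coins in total, then
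$$\mathrm{FSP}\ge\frac V{(a+D)s+N}.$$
Divide by $q$ and let $s\to\infty$. ∎

### B.2 Theorem 1

Let $m=\lfloor\log_2K\rfloor$. Take a complete binary prefix code with $2^{m+1}-K$ words of length $m$ and $2(K-2^m)$ words of length $m+1$. Assign one word to each fold, and let $\ell_k$ be its length. A uniform binary string begins with exactly one of these words, whose expected length is
$$m+(K-2^m)2^{-m}=C(K)-1.$$

Choose integers $s>L>m$ and put $q=1/s$. Fold $k$ has $s-\ell_k$ anchors, all hits at time $1$. It also has $L$ coins with bits $\omega_{k,i}$ and times $i+1$. Pad its word with zeros to a string $v_k$ of length $L$, and guess that $\omega_{k,i}$ equals
$$v_{k,i}\oplus\bigoplus_{l\ne k}\omega_{l,i}.$$
The string $\sigma=\bigoplus_l\omega_l$ is uniform. Coin $(k,i)$ is a hit exactly when $\sigma_i=v_{k,i}$.

Each fold has fewer than $2s$ samples, so no feasible threshold covers a miss. Fold $k$ therefore selects something exactly when its first $\ell_k$ coins are hits. This happens for exactly one fold. It selects its anchors and $\ell_k+G'$ coins, where $G'$ is the run of further hits. Thus
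$$\mathrm{FSP}/q=\frac{s(\ell_k+G')}{s+G'}.$$
Let $s\to\infty$ and then $L\to\infty$. Since $\mathbb EG'\to1$, the expectation tends to $C(K)$. ∎

### B.3 Theorem 2

**The price exceeds $K$.** Give each fold $L>K$ coins, all guessed to be $1$. Let $G_k$ be the number of leading ones in fold $k$. Let $E$ be the event that fold $1$ begins with a zero followed by $K$ ones, so $\mathbb P(E)=2^{-K-1}$.

Use the times (3) with $n_k=G_k$, except that $n_1=K+1$ on $E$. The coins up to time $1+\sum_ln_l$ contain $D=\mathbf 1_E$ misses. This is determined outside fold $2$, so Lemma 4 applies.

Off $E$, the ratio $V/(1+D)$ equals $\sum_kG_k$. On $E$, it equals $(K+\sum_{k\ge2}G_k)/2$. As $L\to\infty$, its mean tends to
$$K+\mathbb P(E)\Big(\frac{2K-1}2-(K-1)\Big)=K+2^{-K-2}.$$

**The second-order term.** Let $h=\lfloor\log_2(K/\log_2K)\rfloor$. Give $L>h$ coins to each of the first $K-1$ folds and none to the last. Lemma 4 then allows any $D$.

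Each fold guesses that its first bit is the parity of the other first bits. The first coins are then all hits or all misses, each with probability $1/2$. Every other bit is guessed to be $1$. Let $U_k$ be the length of the run of ones starting at coin $2$ of fold $k$. These lengths are independent of one another and of the first bits.

Give coin $(k,i)$ the time $2^i+\sum_{l\ne k}2^{U_l+2}$. Subtract the common quantity $\sum_l2^{U_l+2}$ from all times. The first $U_k+1$ coins of fold $k$, which we call its *block*, then lie in
$$\big(-2^{U_k+2},\,-2^{U_k+1}\big].$$
Its remaining coins have nonnegative shifted times. Hence all blocks precede all other coins, and longer blocks entirely precede shorter ones.

If the first coins are hits, stop after all blocks. Then $D=0$ and $V=\sum_k(1+U_k)$, whose mean tends to $2(K-1)$ as $L\to\infty$.

If the first coins are misses, stop after the blocks with $U_k\ge h$. Their number $J$ is $\mathrm{Bin}(K-1,2^{-h})$. Here $D=J$ and $V\ge hJ$. Since $\mathbb E[1/(1+J)]\le2^h/K\le1/h$, the mean of $V/(1+D)$ is at least $h-1$.

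Averaging the two cases gives $\pi_{\rm sh}(K)\ge K-1+(h-1)/2$.

**Fixed level.** Use one coin per fold and no anchors. Guess $1$, and use the time $1+\sum_{l\ne k}\omega_l$. All hits precede all misses. The worst-case FSR is therefore at least $\mathbb P(\mathrm{Bin}(K,\frac12)\ge1/q)$, which tends to one. ∎

### B.4 Theorem 3

Use the first construction of B.3 with $n_k=G_k$ throughout. Then $D=0$, and Lemma 4 gives $\pi_{\rm sh}(K,a)\ge K/a$. For $a\le K/2$, this is at least $1+K/(2a)$.

Now let $a>K/2$ and $u=\lceil172a/K\rceil$. Give $L\ge u^2$ coins to each of the first $K-1$ folds, all guessed to be $1$. Call a fold *lucky* if hits exceed misses by at least $u/2$ among its first $u^2$ coins. By symmetry and the Paley–Zygmund inequality, this has probability $p\ge3/32$. Use (3) with $n_k=u^2$ for lucky folds and $n_k=0$ otherwise.

Let $J$ be the number of lucky folds. A binomial variable is at least the integer part of its mean with probability at least $1/2$. So, with probability at least $3/32$,
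$$J\ge\max\{1,\lfloor(K-1)p\rfloor\}\ge K/43.$$
On this event, stop at time $1+\sum_ln_l$. Then $a\le Ju/4$, $V-D\ge Ju/2$ and $a+D\le Ju^2$. Hence
$$\frac V{a+D}\ge1+\frac1{4u}.$$
Off this event, stop after all coins, so that the ratio tends to one almost surely as $L\to\infty$. Lemma 4 and Fatou's lemma give $\pi_{\rm sh}(K,a)\ge1+3/(128u)$. Since $u\le174a/K$, the claim follows. ∎

### B.5 Proposition 1

Each fold has $b$ noise-free samples with feature $x=1$ and label $+1$. It has one further sample, its coin, with $x=2$, true label $-1$ and noise rate $1/2$.

Regress the one-hot labels on $x$ outside fold $k$, without an intercept. The squared residual of label $y\in\{\pm1\}$ at feature $x$ is
$$\tfrac12(1-x\alpha)^2+\tfrac12(y-x\beta_k)^2,\qquad \alpha=\frac{b+2}{b+4},\quad \beta_k=\frac{b+2\bar y_{-k}}{b+4},$$
where $\bar y_{-k}$ is the mean label of the other coins. Since $b\ge15$, both $\alpha$ and $\beta_k$ lie in $(\frac23,1)$.

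The label $+1$ therefore always has the smaller score, and the $Kb$ noise-free samples precede all coins. The magnitude of coin $k$ increases with $\beta_k$. In any dataset, $\beta_k$ is smaller for the coins labeled $+1$ than for those labeled $-1$. So all $V\sim\mathrm{Bin}(K,\frac12)$ noisy coins precede every miss, and they are selected at level $q=1/(Kb)$. Hence
$$\mathrm{FSR}\ge\frac{\mathbb EV}{Kb+K}=\frac b{b+1}\cdot\frac K2\,q.\qquad∎$$

### B.6 Theorem 4

Let $q=1/s$. Form $B$ groups, each with one coin in each of the first $K-1$ folds. Here a coin has true label $-1$ and noise rate $1/2$. A group is *full* if all its labels are $+1$, and *almost full* if exactly one is $-1$. Let $u_b$ count the groups before group $b$ that are full or almost full.

Every magnitude is $2B+2$, except as follows.

1. A coin of group $b$ has magnitude $2b$ if all other coins of the group are labeled $+1$.
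2. For each $b$, fold $K$ contains $Bs$ noise-free samples of class $+1$. The $i$-th has magnitude $2b$ if group $b$ is full and $i\le s(1+u_b)$.
3. Fold $K$ also contains noise-free samples of class $-1$, outnumbering all other samples together. If a full group exists, they have magnitude $2b^*+1$, where $b^*$ is the first full group.

Each rule uses only labels outside the sample's own fold, and each is monotone.

Suppose $b^*$ exists and is preceded by $d$ almost full groups. The threshold $2b^*$ covers $d$ misses, $K-1$ noisy hits and $s(d+1)$ clean hits, so it is feasible. Rule 3 makes every larger threshold infeasible. Therefore $\mathrm{FSP}/q\to(K-1)/(d+1)$ as $s\to\infty$.

A group is $K-1$ times as likely to be almost full as to be full. As $B\to\infty$, the probability of the value $d$ therefore tends to $K^{-1}(1-1/K)^d$. The price is at least
$$\sum_{d\ge0}\frac{K-1}{d+1}\cdot\frac1K\Big(1-\frac1K\Big)^d=\sum_{i\ge1}\frac{(1-1/K)^i}i=\ln K.\qquad∎$$
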